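\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{url}

\newcommand{\pk}{\mathcal{P}}
\newcommand{\lam}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\ind}{\mathrm{ind}}

\begin{document}
\title{Flattening Density-Based Clustering Functors in Any Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Flattening Density-Based Clustering Functors}
\institute{}
\maketitle

\begin{abstract}
We study Shiebler's integer program for flattening a multiparameter hierarchical clustering, for all algorithms that set aside some points as noise and link the others at some distance scale. We first show that one greedy pass solves the program exactly, for any number of hyperparameters, in two situations. In the first, the scale is fixed and the prior is arbitrary. In the second, core distances are $2$-Lipschitz and the prior has a nonincreasing density in the scale; this covers robust single linkage with the uniform prior. Next, we give an exact algorithm for priors with two scales, an $m/2$-approximation for $m$ scales, and an $O(\log n/\log\log n)$-approximation for every prior on $n$ points. Finally, we prove lower bounds for robust single linkage. Three scales are NP-hard, beating $m/2$ would beat the factor $2$ for vertex cover, and a ratio of $(\log n)^{1-\varepsilon}$ is NP-hard to achieve.
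\end{abstract}

\section{Introduction}

A hierarchical clustering algorithm produces one partition of a dataset for each value of its hyperparameters, while most applications call for a single partition. With one hyperparameter the clusters form a tree, and the best disjoint family of clusters can be read off by a traversal \cite{fosc,mcinnes,foscx}. With several hyperparameters two clusters can \textbf{cross}: they intersect, but neither contains the other. Rolle and Scoccola \cite{rolle} avoid crossings by restricting to a curve of hyperparameters, and ToMAToMP \cite{tomatomp} takes a vote over a family of lines.

Shiebler \cite{shiebler} proposed a \textbf{flattening} that uses the whole hyperparameter space. Given a prior on this space, it selects disjoint clusters so as to maximize the expected number of them that occur at a random hyperparameter. He expressed this as a binary integer program and left open how to solve it efficiently.

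In this paper we address that question for \textbf{density-based} algorithms, a class that contains all of the clustering functors in \cite{shiebler}. Their clusters can cross in complicated ways. However, in two broad situations the clusters that are worth selecting never cross, so the program has a hidden dendrogram. We find that its difficulty is governed by how the prior treats the distance scale, and not by the number of hyperparameters. For a dataset of $n$ points we prove the following:
\begin{itemize}
\item A greedy pass, in time linear in the total size of the clusters, is exact for every prior with one scale. It is also exact for robust single linkage with the uniform prior, even if a distance scaling parameter $\alpha\le 2$ varies as well (Theorem \ref{exact}).
\item Priors with two scales can be flattened exactly in polynomial time, and priors with $m\ge 3$ scales within a factor $m/2$ (Theorem \ref{scales}).
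\item Every prior can be flattened within a factor $O(\log n/\log\log n)$, and within a constant in Euclidean space of fixed dimension (Theorem \ref{general}).
\item Three scales are NP-hard. The factor $m/2$ is optimal unless vertex cover can be approximated within a constant below $2$, and the exponent of $\log n$ is optimal unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{hard}).
\end{itemize}

\section{Density-Based Hierarchical Clustering}

Throughout, $(X,d)$ is a metric space with $n$ points and $O$ is a space of hyperparameters with a probability measure $\mu$, the \textbf{prior}. An $O$-clustering functor \cite{shiebler} sends $(X,d)$ to a monotone map $F$ from $O$ to the partitions of $X$. We work with maps of the following form. We assume measurability but will not need monotonicity.

\begin{definition}
The map $F$ is \textbf{density-based} if each $a\in O$ has a \textbf{scale} $r(a)\ge0$ and a \textbf{core} $X_a\subseteq X$ such that $F(a)$ is the set of components of the graph on $X$ that joins $x,y\in X_a$ when $d(x,y)\le r(a)$. The points outside $X_a$ are \textbf{noise} at $a$, and each of them is a singleton of $F(a)$.
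\end{definition}

For example, let $\rho_k(x)$ be the distance from $x$ to its $k$th nearest other point, with $\rho_0=0$. This function is $1$-Lipschitz. \textbf{Robust single linkage} \cite{chaudhuri} has hyperparameters $(k,r)$, scale $r$ and core $\{x\mid\rho_k(x)\le r\}$. In \cite{shiebler} the scale is written $r=-\log a_2$ with $a_2\in(0,1]$, so the uniform prior gives $r$ the density $e^{-r}$. Adding the distance scaling parameter $\alpha$ of \cite{chaudhuri,mcinnes} changes the core, after rescaling $r$, to $\{x\mid\alpha\rho_k(x)\le r\}$. The two-parameter method of Carlsson and M\'emoli \cite{carlsson} and kernel linkage \cite{rolle} are also density-based once noise is recorded as singletons. So are the components of the joint sublevel sets of any number of functions on a fixed graph, which is the setting of \cite{tomatomp}. In that case there is only one scale.

\begin{definition}
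The \textbf{weight} of a nonempty $S\subseteq X$ is $c(S)=\mu\{a\mid S\in F(a)\}$. A \textbf{packing} is a family of disjoint nonempty subsets of $X$, and its weight is the sum of their weights. The \textbf{flattening problem} asks for a packing of the largest weight, which we denote $\opt$.
\end{definition}

Sets of weight zero can be discarded, so this is the integer program of \cite{shiebler}. A packing is \textbf{within a factor $R$} if its weight is at least $\opt/R$. We write $\lp$ for the value of the relaxation
\begin{gather}\label{relax}
\max\ \sum_S c(S)y_S\qquad\text{subject to}\qquad y\ge0,\qquad\sum_{S\ni x}y_S\le1\quad(x\in X).
\end{gather}
A family of sets is \textbf{laminar} if no two of its members cross. The best packing from a laminar family is found by a tree traversal.

From now on $F$ is density-based. Let $\beta(S)$ be the least $r$ such that $S$ is connected by steps of length at most $r$ inside $S$. If $S\in F(a)$ and $|S|\ge2$, then $S\subseteq X_a$ and $r(a)\ge\beta(S)$. Our starting point is that every crossing forces some point to be noise.

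\begin{lemma}\label{cross}
If $S$ and $T$ cross, there is a point $z\in S\setminus T$ with $d(z,T)\le\beta(S)$. This point is noise at every $a$ such that $T\in F(a)$ and $r(a)\ge\beta(S)$.
\end{lemma}
\begin{proof}
Take a path inside $S$ from $S\cap T$ to $S\setminus T$ with steps of length at most $\beta(S)$, and let $z$ be its first point outside $T$. Let $a$ be as stated. Crossing sets have at least two points, so $T\subseteq X_a$. If $z$ were in $X_a$, it would be joined to the component $T$. \qed
\end{proof}

The \textbf{single linkage clusters} of $X$ are the components obtained, at any scale, when there is no noise. They form a laminar family that includes the singletons. They also supply a lower bound on the weight available inside any isolated set.

\begin{lemma}\label{third}
If $C\neq\varnothing$ and $d(C,X\setminus C)\ge\delta$, then $C$ contains a packing of single linkage clusters of weight at least $\frac13\mu\{a\mid r(a)<\delta\}$. In particular, taking $C=X$ and $\delta=\infty$, some packing of single linkage clusters has weight at least $1/3$.
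\end{lemma}
\begin{proof}
First consider a measure of mass $q>0$ on a chain of partitions of a finite set, and give each block the mass of the partitions in which it occurs. We claim that some disjoint blocks have total mass at least $q/2$. If the one-block partition has mass at least $q/2$, take the whole set. Otherwise the remaining partitions have mass $q'>q/2$ and all refine one partition with at least two blocks. By induction on the size of the set we obtain $q'/2$ inside each of these blocks, which proves the claim.

Now split the event $r(a)<\delta$ into the part $E_1$ on which $C$ contains a noise point and the remainder $E_2$. The singletons of $C$ have total weight at least $\mu(E_1)$. On $E_2$ the set $C$ is a union of blocks of $F(a)$, and these blocks are single linkage clusters of scale $r(a)$. The resulting partitions of $C$ form a chain, so the claim gives a packing of weight at least $\mu(E_2)/2$. One of the two packings has weight at least $(\mu(E_1)+\mu(E_2))/3$. \qed
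\end{proof}

\subsection{The Greedy Flattening Algorithm}

The following procedure takes the data of the integer program, namely the sets of positive weight together with their weights.

\begin{algorithmic}[1]
\Procedure{GreedyFlattening}{$X,c$}
\State Let $\pk$ be the partition of $X$ into singletons
\For{each $S$ with $c(S)>0$ and $|S|\ge2$, in order of nondecreasing size}
\If{$S$ is a union of members of $\pk$ whose total weight is less than $c(S)$}
\State Replace these members by $S$
\EndIf
\EndFor
\State Return $\pk$
\EndProcedure
\end{algorithmic}

Each iteration takes $O(|S|)$ operations if we store the member of $\pk$ that contains each point, along with its size and weight.

\begin{definition}
A set $S$ is \textbf{essential} if it is a singleton, or if $c(S)$ is strictly larger than the weight of every packing of proper subsets of $S$.
\end{definition}

By repeatedly replacing inessential members, we can turn any packing into a packing of essential subsets of its members without losing weight.

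\begin{lemma}\label{greedy}
If the essential sets form a laminar family, then \textsc{GreedyFlattening} returns the maximal essential sets, and they form an optimal packing.
\end{lemma}
\begin{proof}
We show by induction that $\pk$ consists of the maximal sets among the singletons and the essential sets examined so far. Let $S$ be the next set. If $S$ is essential, then it crosses no member of $\pk$, and by size it is contained in none. It is therefore a union of smaller members, and it is accepted.

Suppose that $S$ is inessential and is a union of members of $\pk$. Some packing of essential proper subsets of $S$ has weight at least $c(S)$. Each of these subsets is a singleton or was examined earlier, so it lies in a member of $\pk$ inside $S$. Since that member is essential, it weighs at least as much as the part of the packing that it contains. Hence $S$ is rejected. At termination, the same grouping argument shows that $\pk$ weighs at least as much as any packing of essential sets. \qed
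\end{proof}

\begin{theorem}\label{exact}
The essential sets form a laminar family, and therefore \textsc{GreedyFlattening} solves the flattening problem exactly, in each of the following cases:
\begin{enumerate}
\item[(a)] The scale $r(a)$ is almost surely constant. The cores and the prior are arbitrary.
\item[(b)] The hyperparameters are pairs $(\theta,r)$ with scale $r$ and core $\{x\mid\rho_\theta(x)\le r\}$, where each $\rho_\theta:X\to[0,\infty)$ is $2$-Lipschitz. The law of $\theta$ is arbitrary, and given $\theta$ the scale has a nonincreasing density on $[0,\infty)$, which may depend on $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that two essential sets $S$ and $T$ cross. Both have positive weight. Lemma \ref{cross} gives $z\in S\setminus T$ with $d(z,T)\le\beta(S)$ and $z'\in T\setminus S$ with $d(z',S)\le\beta(T)$.

In case (a) the scale is at least $\beta(S)$, because $c(S)>0$. So $z$ is almost surely noise whenever $T$ is a cluster, and $c(S)>c(\{z\})\ge c(T)$. By symmetry $c(T)>c(S)$, a contradiction.

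In case (b) we may assume that $\beta(S)\le\beta(T)$. Put $B=\beta(T)$ and $\delta=d(T,X\setminus T)$, so that $0<\delta\le d(z,T)\le\beta(S)\le B$. Define
\begin{gather*}
h=\mu\{r<\delta\},\qquad u=\mu\{\delta\le r<B\},\qquad v=\mu\{B\le r<2\delta\}.
\end{gather*}

First we bound $c(T)$ from below. Split $T$ into its components under steps of length less than $\delta$. There are at least two, since $\beta(T)\ge\delta$, and each is at distance at least $\delta$ from the rest of $X$. By Lemma \ref{third} each contains a packing of weight at least $h/3$. Since $T$ is essential,
\begin{gather}\label{pieces}
c(T)>\tfrac23h,\qquad\text{and}\qquad c(T)>c(\{x\})+\tfrac13h\quad\text{for every }x\in T.
\end{gather}

Next we bound $u$. Choose $x\in T$ and $y\notin T$ with $d(x,y)=\delta$. If $T\in F(\theta,r)$, then $r\ge B\ge\delta$, so $y$ is noise and
\begin{gather}\label{window}
B\le r<\rho_\theta(y)\le\rho_\theta(x)+2\delta.
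\end{gather}
Given $\theta$, the interval $[2\delta,2\delta+\rho_\theta(x))$ is at most as likely as $[0,\rho_\theta(x))$, on which $x$ is noise. Hence $c(T)\le c(\{x\})+v$. By (\ref{pieces}) we get $v>h/3$, and in particular $B<2\delta$. Since the densities are nonincreasing, $u+v=\mu\{\delta\le r<2\delta\}\le h$. Therefore
\begin{gather}\label{ubound}
u<\tfrac23h.
\end{gather}

Now we claim that whenever $|U|\ge2$, $w\notin U$ and $d(w,U)\le B$,
\begin{gather}\label{boost}
c(\{w\})\ge\tfrac32\,\mu\{(\theta,r)\mid U\in F(\theta,r),\ r\ge B\}.
\end{gather}
Choose $w_0\in U$ with $d(w,w_0)\le B$. Fix $\theta$ and let $I=\{r\ge B\mid U\in F(\theta,r)\}$. For $r\in I$ the point $w_0$ is in the core and $w$ is noise, so $\rho_\theta(w_0)\le r<\rho_\theta(w)\le\rho_\theta(w_0)+2B$. Thus $I$ has length at most $2B$ and lies to the right of $[0,B)$, which makes $[0,B)$ at least half as likely as $I$. If $I$ is nonempty, then $w$ is noise on all of $[0,B)\cup I$. Integrating over $\theta$ proves (\ref{boost}).

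Finally we apply (\ref{boost}) to $(T,z)$ and to $(S,z')$. The set $T$ occurs only at scales $r\ge B$, and $S$ only at scales $r\ge\delta$. Hence
\begin{gather*}
c(S)>c(\{z\})\ge\tfrac32c(T),\qquad c(\{z'\})\ge\tfrac32\big(c(S)-u\big).
\end{gather*}
Combining these with (\ref{pieces}) and (\ref{ubound}) gives
\begin{gather*}
c(T)>c(\{z'\})+\tfrac13h>\tfrac94c(T)-h+\tfrac13h.
\end{gather*}
So $\frac54c(T)<\frac23h$, which contradicts $c(T)>\frac23h$. \qed
\end{proof}

Case (a) covers any number of functions on a graph. Case (b) covers robust single linkage with the uniform prior. More generally, it allows any joint law of $k$ and $\alpha\le2$, which includes the range $\sqrt2\le\alpha\le2$ analyzed in \cite{chaudhuri}. For fixed $\alpha$ there are $n$ hierarchies with at most $2n-1$ clusters each, so the whole computation takes $O(n^3)$ arithmetic operations and evaluations of the distribution function of $r$.

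If every $\rho_\theta$ in case (b) is $1$-Lipschitz, we can name the hidden dendrogram. For any $T\neq X$ with $\delta=d(T,X\setminus T)\le\beta(T)$, the argument for (\ref{window}) confines $r$ to $[\delta,\delta+\rho_\theta(x))$, so $c(T)\le c(\{x\})$. Every essential set is therefore a single linkage cluster. In particular, with $\alpha=1$ and the uniform prior, an optimal flattening of robust single linkage is a pruning of the ordinary single linkage dendrogram.

\subsection{Flattening with Several Scales}

In the remaining statements about polynomial time, $\mu$ is given as a finite list of hyperparameters with rational masses. This loses little. By Hoeffding's inequality and a union bound, $O(n^3/\varepsilon^2)$ samples estimate all weights within $\varepsilon/n$ with high probability. The weight of every packing is then estimated within $\varepsilon$, while $\opt\ge1/3$ by Lemma \ref{third}.

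We use Edmonds' theorem that the incidence matrix of a union of two laminar families is totally unimodular \cite[Ch.~41]{schrijver}. It implies that (\ref{relax}), restricted to such a union, has an integral optimum that can be found in polynomial time.

\begin{theorem}\label{scales}
Suppose that the scale almost surely takes one of $m\ge2$ values. Then a packing within a factor $m/2$ can be found in polynomial time. In particular, the flattening problem with two scales can be solved exactly.
\end{theorem}
\begin{proof}
Let the values be $r_1<\dots<r_m$. Let $\lam_j$ consist of the singletons and of all sets $S$ such that $c(S)>c(\{z\})$ for every $z\in S$ and $r_j$ is the least value with $r_j\ge\beta(S)$. Every essential set belongs to some $\lam_j$.

Suppose that $S,T\in\lam_j$ cross. Almost surely, $T\in F(a)$ implies $r(a)\ge r_j\ge\beta(S)$. Lemma \ref{cross} then gives $z\in S$ with $c(S)>c(\{z\})\ge c(T)$, and by symmetry $c(T)>c(S)$. So each $\lam_j$ is laminar.

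Solve the problem exactly on $\lam_i\cup\lam_j$ for every $i<j$ and return the best result. Each member of an optimal packing of essential sets belongs to at least a fraction $2/m$ of these unions, so one of them contains a packing of weight at least $2\,\opt/m$. \qed
\end{proof}

Bayesian updating does not enlarge the support of a prior. Hence Theorems \ref{exact}(a) and \ref{scales} continue to apply to the posteriors learned in \cite{shiebler} from such priors.

\subsection{Flattening with an Arbitrary Prior}

The Monte Carlo algorithm of \cite{shiebler} samples hyperparameters and passes all of their clusters to an integer program. We add a filter that leaves a laminar family, and we try several sample sizes. Here $b\ge2$ is an integer.

\begin{algorithmic}[1]
\Procedure{FilteredFlattening}{$X,F,\mu,b$}
\State Let $\pk_*$ be the best packing of single linkage clusters
\For{$j=0,\dots,\lceil\log_bn\rceil$}
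\State Draw $b^j$ independent hyperparameters from $\mu$
\State Let $Z$ be the set of points that are noise in at least one draw
\State Let $\lam$ be the set of clusters that occur in some draw and avoid $Z$
\State Let $\pk_j$ be the best packing from $\lam$ for the weights $c$
\EndFor
\State Return the heaviest of the packings $\pk_*,\pk_0,\pk_1,\dots$
\EndProcedure
\end{algorithmic}

\begin{theorem}\label{general}
For every prior, each family $\lam$ above is laminar, and the weight $W$ of the output satisfies
\begin{gather*}
\lp\le\big(b+10+7\lceil\log_bn\rceil\big)\,\mathbb{E}[W].
\end{gather*}
Consequently a packing of weight at least $\lp/O(\log n/\log\log n)$ can be found in deterministic polynomial time. If $X\subset\mathbb{R}^D$ has the Euclidean metric, then $\pk_*$ alone is within a factor $\kappa_D+1$, where $\kappa_D$ is the kissing number.
\end{theorem}
\begin{proof}
Suppose that $S,T\in\lam$ cross, with $\beta(S)\le\beta(T)$. The set $T$ occurs in some draw, whose scale is at least $\beta(S)$. By Lemma \ref{cross} a point of $S$ is noise in that draw. This contradicts $S\cap Z=\varnothing$, so $\lam$ is laminar.

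Write $W_*$ and $W_j$ for the weights of $\pk_*$ and $\pk_j$. We have $W_*\ge\sum_zc(\{z\})$, and $W_*\ge1/3$ by Lemma \ref{third}. Let $y$ be optimal for (\ref{relax}). Since $\sum_Sy_S\le n$, the sets with $c(S)<1/n$ contribute at most $1\le3W_*$ to $\lp$. The sets with $c(S)\le b\sum_{z\in S}c(\{z\})$, which include the singletons, contribute at most $b\sum_zc(\{z\})\le bW_*$.

Assign every other set $S$ to the least $j\ge0$ for which $t=b^j$ satisfies $t\,c(S)\ge1$. Then $j\le\lceil\log_bn\rceil$ and $t\,c(S)<b$. Let $p$ be the probability that some point of $S$ is noise in one draw. We have $p<c(S)/b$, so $p<1/2$ and $pt<1$. In round $j$ the set $S$ therefore avoids $Z$ with probability $(1-p)^t\ge4^{-pt}\ge1/4$. Conditioned on this event the draws are still independent. Each has $S$ as a cluster with probability $c(S)/(1-p)\ge1/t$, since $S$ contains no noise when it is a cluster. Hence $S\in\lam$ with probability at least $(1-e^{-1})/4>1/7$.

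The relaxation is integral on a laminar family, so $W_j\ge\sum_{S\in\lam}c(S)y_S$. The sets assigned to $j$ thus contribute at most $7\,\mathbb{E}[W_j]$ to $\lp$. Adding the contributions proves the inequality, and $b=1+\lceil\sqrt{\log n}\,\rceil$ gives the ratio $O(\log n/\log\log n)$.

To remove the randomness, compute $y$ and choose the draws of round $j$ one at a time. Each choice is made so as not to decrease the conditional expectation of $\sum c(S)y_S$, taken over the sets in $\lam$ that are assigned to $j$. This expectation is computable. With $s$ draws left, the probability that $S\in\lam$ is $0$ if a point of $S$ has already been noise. Otherwise it is $(1-p)^s$ if $S$ has occurred and $(1-p)^s-(1-p-c(S))^s$ if it has not.

Finally, let $X\subset\mathbb{R}^D$. A block of $F(a)$ that is not a single linkage cluster lies in the core and has an outside point $z$ within distance $r(a)$, which must be noise. Core points in different blocks are more than $r(a)$ apart, so if two of them are within $r(a)$ of $z$ they subtend an angle of more than $60^\circ$ at $z$. Each noise point therefore serves at most $\kappa_D$ blocks. Integrating over $a$, the sets that are not single linkage clusters have total weight at most $\kappa_D\sum_zc(\{z\})\le\kappa_DW_*$. So $\opt\le(\kappa_D+1)W_*$. \qed
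\end{proof}

\subsection{The Limits of Efficient Flattening}

Our main lower bounds already hold for robust single linkage with $\alpha=1$. They come from one construction. Write $\ind(G)$ for the independence number of a graph $G$. Since rescaling $\mu$ does not affect ratios, we allow it to have any total mass.

\begin{lemma}\label{gadget}
Let $H$ be a graph with a given proper coloring $V=V_1\sqcup\dots\sqcup V_m$, and let $b\ge2$ be an integer. In time $(b^m|V|)^{O(1)}$ we can construct a metric space and a prior with $m$ atoms for robust single linkage such that $\opt\ge\ind(H)$, and such that any packing of weight $A$ yields an independent set of $H$ of size at least $A-6|V|/b$.
\end{lemma}
\begin{proof}
Replace each vertex in $V_i$ by $b^i$ nonadjacent copies of color $i$, and join all copies of adjacent vertices. The \textbf{sites} are the vertices and edges of this new graph, together with one extra site $*$. Let $M$ be their number. For each color $i$, define a partition $\Pi_i$ of the sites as follows. Each copy $u$ of color $i$ has a block consisting of $u$ and its incident edges, whose \textbf{home} is $u$. The remaining sites form one more block, whose home is $*$.

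Put $k_i=iM$ and $r_i=1+(i-1)/m$, and give the hyperparameter $(k_i,r_i)$ mass $b^{-i}$. The space has a set $Q_s$ of $mM+1$ points for each site $s$, and one \textbf{hub of level $i$} for each block $P\in\Pi_i$. The distances between distinct points are:
\begin{itemize}
\item $1$ between any two points of the same $Q_s$;
\item $1$ from the hub of $P\in\Pi_i$ to $k_i-|P|+1$ points of $Q_s$, where $s$ is the home of $P$;
\item $r_i$ from this hub to one point of $Q_s$ for each other site $s\in P$;
\item $2$ in all other cases.
\end{itemize}
These values lie in $[1,2]$, so they define a metric.

Consider the hyperparameter $(k_j,r_j)$. Every point of every $Q_s$ is in the core. A hub of level $i>j$ has $k_i-|P|+1>k_j$ neighbors within distance $r_j$, all at its home, so it is in the core and is joined only to its home. A hub of level $i\le j$ has exactly $k_i$ neighbors. It is noise if $i<j$, and it connects the sites of its block if $i=j$.

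The clusters at $(k_j,r_j)$ are therefore the singleton hubs of level below $j$ and one set for each $P\in\Pi_j$. This set consists of the $Q_s$ with $s\in P$ and the hubs of level at least $j$ whose homes lie in $P$. The least level of a hub in it is $j$, so it occurs at no other atom and has weight $b^{-j}$. Two such sets intersect exactly when their blocks do.

Let $C_u$ be the cluster of the block of a copy $u$. For distinct copies, $C_u$ meets $C_{u'}$ exactly when $u$ and $u'$ are adjacent. The copies of one vertex of $H$ have total weight $1$, so $\opt\ge\ind(H)$. The clusters that are not of the form $C_u$ have total weight at most
\begin{gather*}
\sum_{i=1}^mb^{-i}+\sum_{i=1}^m\big(b^i|V_i|+1\big)\sum_{j>i}b^{-j}\ \le\ \frac2b+\frac{2|V|+2}{b}\ \le\ \frac{6|V|}{b}.
\end{gather*}
Given a packing of weight $A$, the vertices of $H$ having a copy $u$ with $C_u$ in the packing form the required independent set. \qed
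\end{proof}

\begin{theorem}\label{hard}
The following hold for flattening robust single linkage.
\begin{enumerate}
\item[(a)] The problem is NP-hard for priors with three atoms.
\item[(b)] Fix $m\ge3$. A polynomial-time algorithm with a constant factor below $m/2$ for priors with $m$ atoms would approximate minimum vertex cover within a constant below $2$.
\item[(c)] For every $\varepsilon\in(0,1)$, approximation within $(\log n)^{1-\varepsilon}$ is NP-hard.
\item[(d)] There are arbitrarily large instances with $\lp/\opt=\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), subdivide every edge of a graph $G$ twice. The result $H$ has an evident $3$-coloring and satisfies $\ind(H)=\ind(G)+|E(G)|$ \cite{poljak}. With $b=7|V|$, Lemma \ref{gadget} gives $\ind(H)=\lfloor\opt\rfloor$.

For (b) and (c) we color an arbitrary graph as follows. If $G$ has $N$ vertices, let $G^{(m)}$ have the vertices $(v,i)$ for $1\le i\le m$, with $(u,i)$ adjacent to $(v,j)$ when $uv\in E(G)$ and $i\ne j$. The second coordinate is a proper coloring, and $\ind(G^{(m)})\ge m\,\ind(G)$. Conversely, if $I$ is independent in $G^{(m)}$, then the vertices of $G$ that appear at least twice in $I$ form an independent set $U$, and
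\begin{gather}\label{decode}
|I|\le m|U|+N.
\end{gather}

For (b), suppose that we can achieve the factor $m/(2+2\gamma)$ with $0<\gamma\le1/2$. By the theorem of Nemhauser and Trotter \cite{nemhauser}, it suffices to approximate vertex cover on graphs $G$ whose minimum cover has at least $N/2$ vertices. Apply Lemma \ref{gadget} to $G^{(m)}$ with $b=\lceil24m/\gamma\rceil$, run the algorithm, extract $I$ and $U$, and return the complement of $U$. If $\ind(G)<(\frac12-\frac\gamma8)N$, then every cover is within $2/(1+\gamma/4)$ of the minimum. Otherwise the algorithm finds a packing of weight at least $(1+\gamma)(1-\gamma/4)N\ge(1+\gamma/2)N$. Then $|I|\ge(1+\gamma/4)N$, and (\ref{decode}) gives $|U|\ge\gamma N/(4m)$. Our cover is within $2-\gamma/(2m)$ of the minimum.

For (c) we use two known results. First, for every $\eta\in(0,1/40]$ it is NP-hard to distinguish $N$-vertex graphs with $\ind(G)\ge N/4$ from those with $\ind(G)\le\eta N$ \cite{kms1,kms2}. By duplicating vertices we may assume that $N$ is a square. A power of the Margulis graph then gives a regular multigraph on $V(G)$ of constant degree whose nontrivial normalized eigenvalues are at most $\eta$ in absolute value. Second, a uniformly random walk $v_1,\dots,v_t$ in such a multigraph has the following properties \cite{afwz,hlw}. It stays in a set of density $\sigma>6\eta$ with probability at least $\sigma(\sigma-2\eta)^{t-1}$. If $B_1,\dots,B_t$ have density at most $\sigma$, it satisfies $v_i\in B_i$ for all $i$ with probability at most $(\sigma+\eta)^{t-1}$.

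Choose $\eta$ so that $\log5/\log(1/(2\eta))\le\varepsilon/2$. Put $m=\lceil\log N/\log\log N\rceil$, and let $t$ be least with $(2\eta)^{t-1}\le1/m$. Then $5^t\le25\,m^{\varepsilon/2}$. Let $G_1$ be the graph whose vertices are the $t$-vertex walks, two of them being adjacent if their $i$th vertices are adjacent in $G$ for some $i$. It has $N_1=N^{O(1)}$ vertices. A set of walks is independent exactly when each of its $t$ projections is independent in $G$. Hence $\ind(G_1)\ge5^{-t}N_1$ in the first case and $\ind(G_1)\le N_1/m$ in the second.

Apply Lemma \ref{gadget} to $G_1^{(m)}$ with $b=m$. Since $m^m=N^{O(1)}$, this takes polynomial time and $\log n=O(\log N)$. In the first case $\opt\ge m^{1-\varepsilon/2}N_1/25$. In the second case (\ref{decode}) gives $\opt\le2N_1+6N_1$. The ratio $m^{1-\varepsilon/2}/200$ exceeds $(\log n)^{1-\varepsilon}$ for large $N$.

For (d), apply Lemma \ref{gadget} to the complete graph on $m$ vertices with $b=m$. Then $n\le m^{O(m)}$ and $\opt\le7$. Each point lies in at most two of the clusters $C_u$, so setting $y_{C_u}=1/2$ for every $u$ shows that $\lp\ge m/2$. \qed
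\end{proof}

The vertex cover algorithm in (b) is ruled out, unless $\mathrm{P}=\mathrm{NP}$, by the Unique Games Conjecture \cite{khotregev}. A recent preprint \cite{openai} obtains the same conclusion without that conjecture. Granting either, the approximation threshold for $m$ scales is exactly $\max(1,m/2)$. Theorems \ref{general} and \ref{hard}(d) show unconditionally that the integrality gap of (\ref{relax}) has order $\log n/\log\log n$.

Our algorithms rely on the fact that the objective of \cite{shiebler} gives a singleton the same credit as any other cluster. For exact flattening, no smaller credit suffices.

\begin{proposition}\label{discount}
Fix a rational $\lambda\in[0,1)$. If the weights of singletons are multiplied by $\lambda$, the flattening problem is NP-hard even with one scale.
\end{proposition}
\begin{proof}
Put $p=q/(2q+1)$ and $g_i=p-\lambda(1-p)-i(1-2p)$, where the integer $q$ is large enough that $g_2>g_3>0$. Given a cubic graph $G$, form $H$ by replacing each edge with a path that has $2q$ inner vertices. Label the vertices along each path $0,1,\dots,2q,0$. For $a$ uniform modulo $2q+1$, let $I_a$ be the set of vertices with labels in $a+\{1,3,\dots,2q-1\}$. This set is independent. It contains each vertex with probability $p$, and misses both ends of each edge with probability $1-2p$.

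Take one hub for each vertex of $H$ and a pair of points for each edge. The points of a pair are at distance $1$ from each other and from the hubs of the two ends, and all other distances are $2$. The scale is $1$, and the noise at $a$ consists of the hubs outside $I_a$. The clusters are the singleton hubs, of weight $\lambda(1-p)$; the pairs, of weight $1-2p$; and the stars formed by a hub and its incident pairs, of weight $p$.

An optimal packing selects the stars of an independent set of $H$ and all remaining hubs and pairs. Selecting a star at a vertex of degree $i$ gains $g_i$. Each path admits $q$ inner stars, or $q-1$ if both of its ends are selected. Thus, if we select a set $U\subseteq V(G)$ that spans $e(U)$ edges of $G$, the best weight is a known constant plus $g_3|U|-g_2e(U)$. Since $g_2>g_3$, the maximum of this last expression is $g_3\,\ind(G)$, which is NP-hard to compute \cite{garey}. \qed
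\end{proof}

\section{Discussion and Next Steps}

Several of our arguments have relatives elsewhere. The proof of Theorem \ref{exact}(a) shows that an essential set is more frequent than every cluster that crosses it. In phylogenetics this condition defines the frequency difference consensus tree \cite{goloboff}; the point here is that an optimal flattening always lies in that tree. For center-based objectives, optimal solutions are known to be prunings of the single linkage dendrogram under stability assumptions on the data \cite{awasthi}, whereas our assumptions concern only the algorithm and the prior. The step from two families to $m$ families in Theorem \ref{scales} follows Hochbaum's bound for independent sets in colored graphs \cite{hochbaum}, and the graph of walks in Theorem \ref{hard} is a derandomized product in the sense of \cite{afwz}.

Some questions remain open. We do not know the largest Lipschitz constant for which Theorem \ref{exact}(b) holds. For arbitrary priors there is a gap between the NP-hardness of $(\log n)^{1-\varepsilon}$ and the ratio $O(\log n/\log\log n)$, and our hard instances are not in Euclidean space of fixed dimension. Finally, Proposition \ref{discount} indicates that objectives that give no credit to noise, such as the excess of mass used by HDBSCAN, will need different methods.

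\end{document}
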